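# A Short Proof of the Sufficient Condition for Sparsity Pattern Recovery with Quantized Noisy Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short and elementary proof of the sufficient condition of Wimalajeewa and Varshney for maximum likelihood support recovery from $L$-level quantized Gaussian projections. A single change of measure replaces the Gaussian mixture calculations and the approximations of the original derivation. Sperner's theorem then shows that the probability of error is $O(1/\sqrt{\log N})$, where $N$ is the signal dimension, with exactly the stated number of measurements. As in the original analysis, the likelihood is a product over the measurements. We also show that this cannot be treated as a harmless approximation: if the random non-zero elements are drawn only once, the condition can hold while every decoder fails.

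## I. INTRODUCTION

In sparsity pattern recovery, one seeks the positions of the $K$ non-zero elements of a signal of length $N$ from $M$ noisy projections. This task underlies variable selection, source localization and spectrum sensing. Since practical decoders see only quantized data, it is natural to ask how many quantized projections suffice when computation is unrestricted.

### A. Related work

For real valued projections, limits on support recovery were obtained in [2], [3]. For $L$-level quantized projections, Wimalajeewa and Varshney [1, Theorem 1] stated an explicit sufficient condition for the maximum likelihood (ML) decoder. Their derivation computes the Chernoff distance between products of Gaussian mixtures and lets the channel noise vanish inside the resulting integrals. It then applies the arithmetic-geometric mean inequality and the law of large numbers. Two steps are left open. An empirical mean is replaced by its limit before being raised to the power $M$. Further, the final condition makes each term of a union bound at most one, which does not make their sum vanish.

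Later works [4]–[6] treat general observation models and give conditions in terms of mutual information. The closest is [4, Theorem 2.1], a bound in the manner of Gallager [7]. For permutation invariant models, its case $\delta=1$ is the averaged union-Bhattacharyya bound. That bound settles the first step, but not the second. We know of no earlier complete proof of the condition in [1] as stated.

Our tools are classical. Exponential tilting and the resulting square root improvement of the Chernoff bound appear in Bahadur and Ranga Rao [8]. Zhou and Li [9] give a non-asymptotic version under a third moment condition, and our Lemma 1 uses the identity in their equation (8). A factor of the same kind decides exact recovery at the threshold of the planted bisection model [10]. We obtain this factor by Erdős's application [11] of Sperner's theorem [12], together with the reduction to coin tosses that underlies the Kolmogorov–Rogozin inequality [13].

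### B. Our contribution and the summary of main results

1) Theorem 1 proves the sufficient condition of [1], with its constants unchanged, for the product likelihood from which it was derived.

   a) The error bound reached at the end of the derivation in [1] is obtained in a few lines, for all finite $N,K,M$, in Lemma 1. No mixture integrals or limit theorems are used.

   b) Lemmas 2 and 3 supply the missing passage to a vanishing error. They need only second moments of one row of the measurement matrix and Sperner's theorem.

2) Theorem 2 shows that the statement is false if the product likelihood is read as an approximation to a model in which random non-zero elements are drawn once. Proposition 1 gives a range in which that reading remains valid.

### C. Organization of the rest of the paper and notations

Section II sets up the model. Section III establishes the sufficient condition, Section IV examines the role of the product likelihood, and Section V concludes. Longer proofs are in the Appendices.

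Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $Q$ is the standard Gaussian tail function.

## II. OBSERVATION MODEL AND PROBLEM FORMULATION

### A. Observation model

The projections are

$$\mathbf y=\mathbf\Phi\mathbf s+\mathbf v, \tag{1}$$

where $\mathbf\Phi$ is $M\times N$ with iid $\mathcal N(0,1/N)$ entries and $\mathbf v\sim\mathcal N(\mathbf 0,\sigma_v^2\mathbf I_M)$, $\sigma_v>0$. The support $\mathcal U=\{j_1<\dots<j_K\}$ of $\mathbf s$ is uniform over the $N_0=\binom NK$ possibilities, with $1\le K\le N/2$. The non-zero elements have law $\mathcal N(\boldsymbol\mu,\sigma_s^2\mathbf I_K)$. The measurement signal-to-noise ratio (SNR) is

$$\gamma=\frac{\|\boldsymbol\mu\|^2+K\sigma_s^2}{N\sigma_v^2}.$$

Given $L\ge2$ and thresholds $-\infty=\tau_0<\tau_1<\dots<\tau_L=\infty$, the quantizer outputs $z_i=l$ when $\tau_l\le y_i<\tau_{l+1}$.

Given $\mathcal U$ and a row $\phi$ of $\mathbf\Phi$, the corresponding projection is Gaussian with mean and variance

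$$m_{\mathcal U}=\sum_{n=1}^K\phi_{j_n}\mu_n,\qquad \rho_{\mathcal U}^2=\sigma_v^2+\sigma_s^2\sum_{j\in\mathcal U}\phi_j^2. \tag{2}$$

Thus level $l$ has probability

$$p_{\mathcal U}(l|\phi)=Q\!\left(\frac{\tau_l-m_{\mathcal U}}{\rho_{\mathcal U}}\right)-Q\!\left(\frac{\tau_{l+1}-m_{\mathcal U}}{\rho_{\mathcal U}}\right). \tag{3}$$

As in [1, eq. (6)], we take the likelihood to be the product over the rows $\phi^{(i)}$,

$$P_{\mathcal U}(\mathbf z|\mathbf\Phi)=\prod_{i=1}^M p_{\mathcal U}(z_i|\phi^{(i)}). \tag{4}$$

This is exact when $\sigma_s=0$, or when the non-zero elements are drawn afresh for each measurement. The remaining case is treated in Section IV.

### B. Error metric and the ML decoder

In [1], the decoder receives $z_i$ plus $\mathcal N(0,\sigma_w^2)$ channel noise, and the theorem concerns the limit $\sigma_w\to0$. Rounding to the nearest level recovers $\mathbf z$ except with probability at most $2MQ(1/(2\sigma_w))$. Since the ML decoder minimizes the probability of error, the channel adds at most this amount, which vanishes with $\sigma_w$. We therefore let the decoder observe $(\mathbf\Phi,\mathbf z)$.

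The ML estimate $\hat{\mathcal U}$ maximizes (4), with ties broken by any fixed rule. We write $P_{err}=\Pr(\hat{\mathcal U}\ne\mathcal U)$, where the probability includes the draw of $\mathbf\Phi$. If $P_{err}\to0$, then by Markov's inequality the error conditioned on $\mathbf\Phi$ tends to zero in probability.

## III. SUFFICIENT CONDITIONS FOR SUPPORT RECOVERY VIA THE ML DECODER

For distinct supports, define

$$a(\mathcal U,\mathcal V)=\mathbb E_\phi\sum_{l=0}^{L-1}\sqrt{p_{\mathcal U}(l|\phi)\,p_{\mathcal V}(l|\phi)},\qquad \bar a_{t,L}=\max_{|\mathcal U\cap\mathcal V|=t}a(\mathcal U,\mathcal V). \tag{5}$$

In [1], $a(\mathcal U,\mathcal V)$ is regarded as a function of the overlap $t$ alone, which is the case when the entries of $\boldsymbol\mu$ are equal. The maximum agrees with that definition whenever it is unambiguous, and extends it to every $\boldsymbol\mu$. For $1\le d\le K$, put

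$$b_d=d\left(2+\log\frac Kd+\log\frac{N-K}{d}\right)+\log\frac12. \tag{6}$$

The condition of [1, Theorem 1] is

$$M\ \ge\ \max_{0\le t\le K-1}f_t,\qquad f_t=\frac{b_{K-t}}{\log(1/\bar a_{t,L})}. \tag{7}$$

Equivalently, $a(\mathcal U,\mathcal V)^M\le e^{-b_d}$ whenever $|\mathcal U\setminus\mathcal V|=d\ge1$.

### A. An upper bound on the probability of error

Fix distinct $\mathcal U,\mathcal V$ and write $a=a(\mathcal U,\mathcal V)\in(0,1]$. Define a probability measure and a random variable on pairs $(\phi,l)$ by

$$\nu(d\phi,l)=\frac1a\sqrt{p_{\mathcal U}(l|\phi)p_{\mathcal V}(l|\phi)}\,\Pr(d\phi),\qquad X(\phi,l)=\log\frac{p_{\mathcal U}(l|\phi)}{p_{\mathcal V}(l|\phi)}.$$

Let $S$ be the sum of $M$ independent copies of $X$ under $\nu$.

*Lemma 1: Let $w_d$ be the maximum of $a^M\,\mathbb E e^{-|S|/2}$ over pairs with $|\mathcal U\setminus\mathcal V|=d$. Then*

$$P_{err}\le\frac12\sum_{d=1}^K\binom Kd\binom{N-K}{d}w_d\le\sum_{d=1}^K\frac{e^{b_d}w_d}{2\pi d}. \tag{8}$$

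*Proof:* The decision regions of $\mathcal V$ and $\mathcal U$ are disjoint. We have $P_{\mathcal U}\le P_{\mathcal V}$ on the first and $P_{\mathcal V}\le P_{\mathcal U}$ on the second. Since $\min(x,y)=\sqrt{xy}\,e^{-|\log(x/y)|/2}$ and the rows are independent,

$$\Pr(\hat{\mathcal U}=\mathcal V|\mathcal U)+\Pr(\hat{\mathcal U}=\mathcal U|\mathcal V)\le\mathbb E_{\mathbf\Phi}\sum_{\mathbf z}\min(P_{\mathcal U},P_{\mathcal V})=a^M\,\mathbb Ee^{-|S|/2}.$$

Summed over ordered pairs, the left side equals $2N_0P_{err}$. Each $\mathcal U$ has $\binom Kd\binom{N-K}d$ competitors with $|\mathcal U\setminus\mathcal V|=d$, which gives the first inequality. The second follows from $\binom nd\le n^d/d!\le(en/d)^d/\sqrt{2\pi d}$. ∎

Discarding the factor $\mathbb Ee^{-|S|/2}\le1$ in the first inequality gives the error bound of [1, Lemma 3]. At $M=f_{K-1}$, the term $d=1$ of that bound equals $e^{-2}$. We therefore keep the factor and show that it is small.

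### B. Further analysis of the bound (8)

Rescale so that $\sigma_v=1$. For a pair with $|\mathcal U\setminus\mathcal V|=d$, define $h,g\ge0$ by

$$h^2=\mathbb E(m_{\mathcal U}-m_{\mathcal V})^2,\qquad g^2=\mathbb E(\rho_{\mathcal U}-\rho_{\mathcal V})^2 .$$

*Lemma 2: a) We have $\log(1/a)\le h^2+g^2$ and $g^2\le d\sigma_s^4/N^2$.*

*b) For each $\Gamma>0$ there is $c\in(0,1)$, depending only on $\Gamma$ and the thresholds, with the following property. If $\gamma\le\Gamma$, $h>0$ and $g\le ch$, then with probability at least $1/2$ over $\phi$,*

$$p_{\mathcal U}(l|\phi),\,p_{\mathcal V}(l|\phi)\ge c\ \text{ for all } l,\qquad |p_{\mathcal U}(0|\phi)-p_{\mathcal V}(0|\phi)|\ge ch. \tag{9}$$

*Proof:* See Appendix A. ∎

By (9), a fixed fraction of the measurements contribute to $S$ a fair coin toss of size at least $ch$. This spreads $S$ over a range of order $h\sqrt M$.

*Lemma 3: If $h>0$ and (9) holds with probability at least $1/2$, then*

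$$\mathbb Ee^{-|S|/2}\le\frac{6}{c^{3/2}\,h\sqrt M}.$$

*Proof:* See Appendix B. ∎

### C. Performance of the ML decoder with $L$-level quantization

*Theorem 1: Consider the likelihood (4), and let $N\to\infty$ with $K$, $M$, $\boldsymbol\mu$ and $\sigma_s$ allowed to depend on $N$.*

*a) Fix the thresholds and $\sigma_v$. Suppose that $\gamma\le\Gamma$ for a constant $\Gamma$, and that $\sigma_s^4M=o(N^2)$. If (7) holds, then for all large $N$,*

$$P_{err}\le\frac{C}{\sqrt{\log N}},$$

*where $C$ depends only on $\Gamma$, $\sigma_v$ and the thresholds.*

*b) If $M\ge(1+\epsilon)\max_tf_t$ for a fixed $\epsilon>0$, then $P_{err}\to0$ however the SNR, the variances and the quantizer vary with $N$.*

*Proof:* See Appendix C. ∎

*Remark 1:* Part a) contains [1, Theorem 1]. There the thresholds, the SNR and the variances are given and $M<N$, so both hypotheses hold automatically. The 1-bit result [1, Theorem 2] is the case $L=2$, $\tau_1=0$. Part b) uses only Lemma 1.

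*Remark 2:* The discussion following the theorem in [1] obtains the order $K\log(N/K)$ by supposing that the maximum in (7) occurs at $t=\beta K$ for a fixed $\beta<1$. We do not claim this order at fixed SNR. Indeed, when $\boldsymbol\mu$ has equal entries, Lemma 2a with $d=1$ gives $f_{K-1}\ge K\log N/(2\gamma+\gamma^2)$.

## IV. NECESSITY OF THE PRODUCT LIKELIHOOD

Suppose now that $\sigma_s>0$ and that one draw of $\mathbf s$ is used for all measurements. We call this the *single draw model*. In [1, Appendix A], (4) is proposed as an approximation to it, because the off-diagonal covariances of $\mathbf y$ are individually small. The approximation is valid in the following range.

*Proposition 1: If also $\sigma_s^2KM/\sigma_v^2=o(N)$, then the conclusion $P_{err}\to0$ in either part of Theorem 1 holds for the ML decoder of the single draw model.*

*Proof:* The total variation distance between Gaussians satisfies

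$$\mathrm{TV}\big(\mathcal N(\mathbf x,\sigma_v^2\mathbf I),\mathcal N(\mathbf x',\sigma_v^2\mathbf I)\big)\le\frac{\|\mathbf x-\mathbf x'\|}{2\sigma_v}. \tag{10}$$

Whether the non-zero elements are drawn once or afresh, their random part shifts $\mathbf y$ by a vector of mean square norm $\sigma_s^2KM/N$. Comparing both models with the case $\sigma_s=0$ shows that, for each support, their laws of $(\mathbf\Phi,\mathbf y)$ are within distance $(\sigma_s/\sigma_v)\sqrt{KM/N}\to0$. The decoder of Theorem 1 thus has vanishing error in the single draw model, and the ML decoder of that model is no worse. ∎

Without some such restriction the statement is false. The obstruction is the smallest non-zero element, whose importance is well known [2], [5].

*Theorem 2: Fix any thresholds and let $\sigma_v=1$. There are a constant $\sigma_s>0$, a sequence $K=o(N)$, and vectors $\boldsymbol\mu\neq\mathbf 0$ with equal entries and $\gamma=1$, such that $M=N-1$ satisfies (7) for large $N$, yet in the single draw model every decoder has $\liminf P_{err}\ge1/2$. This holds even if the decoder observes $\mathbf y$.*

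*Proof:* See Appendix D. ∎

## V. CONCLUSIONS

We have proved the sufficient condition of [1] for its product likelihood by a change of measure, an estimate for one measurement, and Sperner's theorem. The proof keeps the original constants and gives a rate of convergence. We have also shown that the condition does not extend to the single draw model in general. Finding the exact range in which it does extend is left open.

## APPENDIX A

*Proof of Lemma 2:* Write $(m,\rho)$ and $(m',\rho')$ for the parameters (2) of $\mathcal U$ and $\mathcal V$. Note that $\rho,\rho'\ge1$.

a) Let $\psi,\psi'$ be the corresponding Gaussian densities. Applying the Cauchy–Schwarz inequality on each quantizer cell and completing the square,

$$\sum_l\sqrt{p_{\mathcal U}p_{\mathcal V}}\ \ge\int\!\sqrt{\psi\psi'}=\left(1+\frac{(\rho-\rho')^2}{2\rho\rho'}\right)^{-1/2}e^{-\frac{(m-m')^2}{4(\rho^2+\rho'^2)}}\ \ge\ e^{-(m-m')^2-(\rho-\rho')^2}.$$

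Jensen's inequality gives $a\ge e^{-h^2-g^2}$. Next, $|\rho-\rho'|\le|\rho^2-\rho'^2|/2$, and

$$\rho^2-\rho'^2=\sigma_s^2\Big(\sum_{j\in\mathcal U\setminus\mathcal V}\phi_j^2-\sum_{j\in\mathcal V\setminus\mathcal U}\phi_j^2\Big)$$

has mean zero and variance $4d\sigma_s^4/N^2$. Hence $g^2\le d\sigma_s^4/N^2$.

b) Put $R=4\sqrt{1+\Gamma}$ and $T=|\tau_1|+R$. Consider the three events

$$m^2+\rho^2+m'^2+\rho'^2\le R^2,\qquad|\rho-\rho'|\le4g,\qquad|m-m'|\ge h/4 .$$

Since $\mathbb E(m^2+\rho^2)=1+\gamma$, Markov's inequality shows that the first two fail with probabilities at most $1/8$ and $1/16$. The third fails with probability at most $1/4$, since $m-m'\sim\mathcal N(0,h^2)$. So all three hold with probability at least $1/2$. Assume that they do.

Both parameter pairs lie in the compact set $[-R,R]\times[1,R]$. On this set the probabilities (3) are continuous and positive, so they are at least some $\delta>0$.

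The numbers $x=(\tau_1-m)/\rho$ and $x'=(\tau_1-m')/\rho'$ lie in $[-T,T]$ and satisfy

$$\rho(x-x')=m'-m+x'(\rho'-\rho).$$

If $g\le h/(32T)$, then $|x-x'|\ge(h/4-4Tg)/R\ge h/(8R)$. Therefore

$$|p_{\mathcal U}(0|\phi)-p_{\mathcal V}(0|\phi)|=|Q(x)-Q(x')|\ge\frac{e^{-T^2/2}}{8R\sqrt{2\pi}}\,h .$$

Take $c$ to be the least of $\delta$, $1/(32T)$ and this coefficient of $h$. ∎

## APPENDIX B

*Proof of Lemma 3:* Sperner's theorem [12] states that a family of subsets of an $n$-element set, none containing another, has at most $\binom n{\lfloor n/2\rfloor}$ members. This number is at most $2^n/\sqrt{n+1}$.

Let $G$ be the event (9). For $\phi\in G$ we have $|X(\phi,0)|\ge ch$, because $|\log x-\log y|\ge|x-y|$ on $(0,1]$. Since $p_{\mathcal U}$ and $p_{\mathcal V}$ both sum to one, there is a first level $l(\phi)$ at which $X$ has the opposite sign. Thus $X(\phi,0)$ and $X(\phi,l(\phi))$ differ by at least $ch$.

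Let $\nu_1$ be the law obtained by drawing $\phi$ conditioned on $G$ and then choosing between the levels $0$ and $l(\phi)$ with a fair coin. Relative to $\Pr(d\phi)$ and counting measure on the levels, $\nu_1$ has density at most $1/(2\Pr(G))\le1$ on $G$ and zero elsewhere. The density of $\nu$ on $G$ is at least $c$. Hence

$$\nu=c\,\nu_1+(1-c)\,\nu_2$$

for some probability measure $\nu_2$.

Draw the $M$ terms of $S$ from this mixture. The number $n$ drawn from $\nu_1$ is binomial with parameters $M$ and $c$. Condition on everything except the $n$ coins. Then $S$ equals a constant plus $\sum_{i\in J}\Delta_i$, where each $\Delta_i\ge ch$ and $J$ is a uniform subset of $\{1,\dots,n\}$.

Let $I$ be a half-open interval of length $ch$. Among the sets $J$ for which $S\in I$, none contains another. By Sperner's theorem and Jensen's inequality,

$$\Pr(S\in I)\le\mathbb E\frac1{\sqrt{n+1}}\le\left(\mathbb E\frac1{n+1}\right)^{1/2}=\left(\frac{1-(1-c)^{M+1}}{c(M+1)}\right)^{1/2}\le\frac1{\sqrt{cM}}.$$

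Partition the line into such intervals, with an endpoint at zero. Since $ch\le1$ by (9),

$$\mathbb Ee^{-|S|/2}\le\frac2{\sqrt{cM}}\sum_{j\ge0}e^{-jch/2}\le\frac{2+4/(ch)}{\sqrt{cM}}\le\frac6{c^{3/2}h\sqrt M}.$$

∎

## APPENDIX C

*Proof of Theorem 1:* Since $d\le K\le N/2$ and $2-2\log2>1/2$, (6) gives $b_d\ge d\,(\tfrac12+\log\frac Nd)$. Also $\log N\le\log\frac Nd+\sqrt d\le2\sqrt d\,(\tfrac12+\log\frac Nd)$. Therefore

$$b_d\ge d\qquad\text{and}\qquad b_d\ge\tfrac12\sqrt d\,\log N. \tag{11}$$

a) Rescale so that $\sigma_v=1$, take $c$ from Lemma 2, and let $N$ be so large that $\sigma_s^4M/N^2\le c^2/2$. Fix a pair with $|\mathcal U\setminus\mathcal V|=d$. By (7), Lemma 2a and (11),

$$M(h^2+g^2)\ge M\log\frac1a\ge b_d,\qquad Mg^2\le\frac{c^2d}2\le\frac{c^2b_d}2 .$$

It follows that $Mh^2\ge b_d/2>0$ and $g\le ch$. Lemmas 2b and 3 now apply, and with (11) they give

$$\mathbb Ee^{-|S|/2}\le\frac{6\sqrt2}{c^{3/2}\sqrt{b_d}}\le\frac{12}{c^{3/2}\,d^{1/4}\sqrt{\log N}}.$$

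Since $a^M\le e^{-b_d}$, Lemma 1 yields

$$P_{err}\le\frac{6}{\pi c^{3/2}\sqrt{\log N}}\sum_{d\ge1}d^{-5/4}\le\frac{10}{c^{3/2}\sqrt{\log N}}.$$

b) Here $w_d\le e^{-(1+\epsilon)b_d}$. By (8) and (11), $P_{err}\le\sum_{d\ge1}N^{-\epsilon\sqrt d/2}$, which tends to zero by dominated convergence. ∎

## APPENDIX D

*Proof of Theorem 2:* Take $c$ from Lemma 2 with $\Gamma=1$, and put $A=96/c^2$. For large $N$, let

$$\sigma_s^2=A,\qquad K=\left\lfloor\frac N{A\log N}\right\rfloor,\qquad\mu_1=\dots=\mu_K=\sqrt{N/K-A}.$$

Then $\gamma=1$.

*Condition (7) holds.* For a pair with $|\mathcal U\setminus\mathcal V|=d$ and large $N$, we have $h^2=2d\mu_1^2/N\ge d/K$ and $g^2\le dA^2/N^2\le c^2h^2$. By Lemma 2b,

$$\log\frac1a\ge1-a=\frac12\mathbb E\sum_l\left(\sqrt{p_{\mathcal U}}-\sqrt{p_{\mathcal V}}\right)^2\ge\frac18\mathbb E\big(p_{\mathcal U}(0|\phi)-p_{\mathcal V}(0|\phi)\big)^2\ge\frac{c^2d}{16K}.$$

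Since $b_d\le3d\log N$ for large $N$, every $f_t$ is at most $48K\log N/c^2\le N/2$.

*Some non-zero element is very small.* Since $\mu_1^2/(2A)=(\frac12+o(1))\log N$, each non-zero element lies in $[-N^{-1/4},N^{-1/4}]$ with probability $N^{-3/4+o(1)}$. There are $K=N^{1-o(1)}$ such elements, and they are independent. Hence their least magnitude $s_{\min}$ tends to zero in probability.

*Every decoder fails.* Form $\mathbf s'$ by moving the non-zero element of least magnitude to a uniformly chosen position outside the support. We may generate $\mathbf s$ by placing $K$ iid values through a uniform injection into $\{1,\dots,N\}$. Given the values, the move leaves the injection uniform. Thus $\mathbf s'$ has the same law as $\mathbf s$, but a different support.

Given $\mathbf s$ and $\mathbf s'$, (10) bounds the total variation distance between the two laws of $(\mathbf\Phi,\mathbf y)$ by

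$$\tfrac12\,\mathbb E_{\mathbf\Phi}\|\mathbf\Phi(\mathbf s-\mathbf s')\|\le\tfrac12\sqrt{2M/N}\,s_{\min}\le s_{\min}.$$

The success probabilities of any decoder under $\mathbf s$ and under $\mathbf s'$ therefore sum to at most $1+\min(1,s_{\min})$. Averaging gives $2(1-P_{err})\le1+o(1)$. ∎
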